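# A Conditional Quadratic Lower Bound for Tight Optimistic Estimators of Representative Subgroups with Many Control Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound search for subgroups that are exceptional in a target variable and representative in a control variable relies on a tight optimistic estimator. For a subgroup $Q$, Kalofolias, Boley and Vreeken compute this estimator in $O(|Q|\log|Q|)$ time if the control has two balanced classes, and in $O(|Q|^K)$ time if it has $K$ classes. We ask how far this can be improved when $K$ grows slowly with the population $P$.

For $K=|P|^{o(1)}$, a dynamic program takes time $|Q|\,|P|^{1+o(1)}$. Our main result is a matching conditional lower bound. An algorithm with running time $O((|Q||P|)^{1-\epsilon})$, even for $K\le 2^{(\log\log|P|)^3}$, would solve Max-SAT with $N$ variables and polynomially many clauses of unbounded width in time $O((2-\epsilon')^N)$. This holds for every polynomial relation between $|Q|$ and $|P|$. Our construction also shows, unconditionally, that with polylogarithmically many classes the Pareto frontier of impact and representativeness can have nearly $|P|^2$ points.

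## I. Introduction

Subgroup discovery looks for describable parts of a population in which a target variable is unusually high. Kalofolias, Boley and Vreeken [1] observed that many applications also need these parts to resemble the population in a control variable. Their *controlled impact function* rewards both properties. To optimise it by branch and bound they compute, at every search node $Q$, the best score of any subset of $Q$. Their algorithm RAWR obtains this *tight optimistic estimator* in linearithmic time, provided that the control has two classes of equal size.

Many controls are not of this kind. A survey may have to be representative of regions, or of all combinations of region, age and occupation. For $K$ classes, [1] offers an enumeration in $O(|Q|^K)$ time and names the extension of RAWR as future work. Since the estimator runs at every node, one would like this extension to stay close to linear time.

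We show that such an extension to growing $K$ would have strong consequences for satisfiability. The estimator can be computed in time $|Q|\,|P|^{1+o(1)}$ when $K=|P|^{o(1)}$. Any polynomial saving over this bound, already for $K\le2^{(\log\log|P|)^3}$, gives an exponential saving over exhaustive search for Max-SAT with polynomially many clauses. Unless that saving is possible, each entity of the subgroup costs, in the worst case, about as much as a pass over the whole population.

The hardness comes from rounding. A subset of size $m$ should contain $p_km$ entities of class $k$, and choosing which of these quotas to round up is a knapsack problem. One such problem can be solved in roughly $|P|$ steps. A quadratic bound therefore needs nearly $|Q|$ sizes $m$ that pose different hard problems and are all almost tied for the optimum. Two features of the objective resist this. The fractional parts of the quotas change with $m$, and the best total value obtainable from a class is always concave in its count. We overcome the first through the arithmetic of the class sizes, and the second through the curvature of the controlled impact function.

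## II. Preliminaries

Logarithms are binary, and $x^\pm=\max\{\pm x,0\}$.

### A. Representative subgroups and their estimator

A population $P$ has $n$ entities, each with a target value $y(e)$ and one of $K\ge2$ control classes. Class $k$ makes up a fraction $p_k>0$ of $P$. Let $z(e)=y(e)-\bar y_P$. For a non-empty $R\subseteq P$ of size $m$ with class counts $I_1,\dots,I_K$, put
$$G=\sum_{e\in R}z(e),\qquad \delta_k=I_k-p_km,\qquad E=\sum_k\delta_k^- .$$
The total variation distance between the class distributions of $R$ and $P$ is $E/m$. Its largest possible value is $d=1-\min_kp_k$. With $\nu=n\max_e z(e)>0$, the **controlled impact function** is
$$f(R)=\Big(\frac{G^+}{\nu}\Big)^{1-\gamma}\Big(1-\frac{E}{dm}\Big)^{\gamma}.\tag{1}$$
The two bases are the **impact** and the **representativeness** of $R$. We truncate negative impact at zero, as in [4]. The displayed definition of representativeness in [1] contains a misprint, and we use the form with range $[0,1]$ on which RAWR is based. Throughout, $\gamma\in(0,1)$ is a fixed rational number.

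The **tight optimistic estimator** of $Q\subseteq P$ is $\hat f(Q)=\max\{f(R):\emptyset\ne R\subseteq Q\}$. Among the subsets with given class counts, $f$ is maximised by taking the highest target values in every class [1, Prop. 1].

An algorithm for $\hat f$ receives the entities of $Q$, the class sizes, $\bar y_P$ and $\nu$. It is deterministic and runs on a RAM with words of $O(\log n)$ bits. In our hard instances all but one of the entities outside $Q$ have target $0$, so access to them would not help.

### B. Satisfiability

Max-SAT asks for an assignment that violates as few clauses of a CNF formula as possible. Our main theorem is an unconditional reduction from this problem. It becomes a lower bound under the following assumption.

**Hypothesis 1.** For every $\epsilon>0$ there is a $c$ such that Max-SAT with $N$ variables and $N^c$ clauses of arbitrary width cannot be solved in time $O(2^{(1-\epsilon)N})$.

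The same statement for CNF-SAT implies Hypothesis 1. Arbitrary width matters, because the exponential time hypotheses for fixed width were refuted in 2026 (see Sec. IV).

## III. The Cost of a Tight Estimator

We begin with the upper bound. We then reduce Max-SAT to batches of knapsack problems, and embed an entire batch in one subgroup.

### A. An algorithm for any number of classes

**Proposition 1.** For integer targets of $O(\log n)$ bits, $\hat f(Q)$ can be computed in time $O\big(|Q|\min\{2^K,K^2n\}(K+\log^2n)\big)$.

*Proof.* Fix a size $m$. Give the entity with the $i$-th highest target in class $k$ of $Q$ the *overlap* $\min\{1,(p_km-i+1)^+\}$. The total overlap of an $m$-subset is at most $\sum_k\min\{I_k,p_km\}=m-E$, with equality if the subset takes the top entities of each class. As (1) is non-decreasing in $m-E$, replacing $m-E$ by the total overlap leaves the maximum unchanged. Here a negative second base counts as zero.

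At most $K$ entities have overlap strictly between $0$ and $1$, and these overlaps are multiples of $1/n$. Add these entities one at a time, keeping the largest total value for each attainable pair of count and total overlap. There are $O(\min\{2^K,K^2n\})$ pairs, and each step merges two sorted lists.

For each pair it remains to choose the number $i$ of entities of overlap $1$. The rest have overlap $0$, and in both groups we take the best ones. Then $G$ is concave in $i$ and the overlap is affine in $i$. Hence both bases in (1) are positive on an interval, and $\log f$ is concave there. Binary searches find the interval and the maximum with $O(\log n)$ evaluations. Comparisons are exact because $\gamma$ is rational.

An evaluation takes $O(\log n)$ time if both groups are kept in search trees with subtree sums. As $m$ runs from $1$ to $|Q|$, each entity causes at most two updates of these trees. ∎

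### B. Knapsack batches

The weights of a knapsack problem will be fractional parts of quotas. To reproduce them at many sizes, we need each weight to have a small denominator, although their common denominator is large.

**Definition 1.** A **knapsack batch** consists of

- a product $M$ of distinct odd primes whose reciprocals sum to at most $1/4$, and a divisor $J$ of $M$;
- item weights $w_1,\dots,w_s\in(0,1)$ and a capacity $t\in[0,s]$, all multiples of $1/M$;
- a list of between $1$ and $J/2$ cost vectors $c\in\mathbb Z^s$ with $|c_i|\le M$.

It is **solvable** if some listed $c$ and some set $S$ of items have total weight $w(S)=t$ and total cost $c(S)\le0$. Its **span** is $\Delta=\sum_iD_i+\sum_{q\mid M}q$, where $D_i$ is the reduced denominator of $w_i$ and $q$ ranges over primes.

Batches of small span can express formulas with short clauses (proof in Appendix A).

**Lemma 1.** Consider a formula with $N$ variables, $N$ sufficiently large, and $H$ clauses of at most $r$ literals. Each clause has a penalty in $\{1,\dots,H+1\}$, and a budget in $\{0,\dots,H\}$ is given. Split the variables into $V_1$ and $V_2\neq\emptyset$, let $b\ge1$ be an integer, and put $Z=(N+H)^2$ and $W=2^{r(b+\log Z)}$. In time $2^{|V_1|}W^{O(1)}$ one can compute a modulus $M$, $s$ weights and $s$ capacities as in Definition 1, and $2^{|V_1|}$ integer cost vectors, such that

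1. some assignment has total penalty within the budget if and only if the solvability condition holds for one of the capacities;
2. $|V_2|+\log Z\le\log M\le|V_2|+O\big((N/b)\log Z+\log W\big)$;
3. the span and the absolute values of the costs are at most $W^{O(1)}$.

### C. Embedding a batch in one subgroup

The next proposition is the core of the paper.

**Proposition 2.** To every knapsack batch whose span exceeds a constant depending on $\gamma$, the construction below assigns a number of classes $K$ with $\Delta\le K=O(\Delta^2)$. Let $L=2K^2+1$ and suppose $J\ge L^2$. Then in time $L^2J(\log M)^{O(1)}$ one can compute a threshold $\tau>0$ and an input with
$$n=2L^2M,\qquad L^2J\le|Q|\le2L^2J,$$
and integer targets of absolute value at most $n^{11}$, such that $\hat f(Q)\ge\tau$ if the batch is solvable and $\hat f(Q)\le(1-3n^{-9})\tau$ otherwise.

We give the construction here and verify it in Appendix D. In this subsection and Appendices B–D, implied constants depend only on $\gamma$, and $o(1)$ refers to $K\to\infty$.

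*Sizes.* Put
$$U=LJ,\qquad u_j=U+2j,\qquad m_j=Lu_j\qquad(0\le j<J).$$
All $u_j$ are odd, and $m_0=L^2J$. Call $j$ **live** if $\gcd(u_j,M)=1$. The index $0$ is not live. A prime $q\mid M$ divides at most $\lceil J/q\rceil\le2J/q$ of the $u_j$, so at least $J/2$ indices are live. Assign a listed cost vector $c^{(j)}$ to each live $j$, using every vector at least once.

*Classes.* There are four kinds of **gadget classes**. Each gadget class has a frequency $\alpha_k\in[1,4)$, a pivot $\omega_k\in(0,1)$, and population share $p_k=\alpha_k/L$.

| Kind | Classes | Frequency | Pivot |
|---|---|---|---|
| item | one for each item $i$ and $0\le a<D_i$; $K_1$ in total | $2+a/D_i$ | $w_i$ |
| sieve | $3K_1$ for each prime $q\mid M$ and $0<a<q$; $K_2$ in total | $5/2+a/q$ | $1/2$ |
| parity | $K_3=8(K_1+K_2)$ | $5/2+1/(2U)$ | $1/2$ |
| grid | $K_4=10(K_1+K_2+K_3)$ | $1$ | $1/2$ |

Two more classes complete the population, so $K=K_1+K_2+K_3+K_4+2$. The gadget classes have total share $\rho<4K/L=o(1)$. The **anchor** class $A$ has share $p_A=\lfloor(1-\gamma)L\rfloor/L$, and the **filler** class $F$ has the remaining share $p_F=\gamma+o(1)$. For $n=2L^2M$ all class sizes are integers, and $d=1-1/L$.

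The targets will charge a gadget class for missing its quota by $\delta$ in proportion to the **loss** $\ell_k(\delta)$. We define it, together with the least total loss at size $Lu$, by
$$\ell_k(\delta)=\delta^-+\omega_k\delta,\qquad T(u)=\sum_{k\text{ gadget}}\ \min_{I_k\in\mathbb Z}\ell_k(I_k-\alpha_ku).\tag{2}$$
The item classes reproduce the knapsack weights at every live size, and the other gadgets penalise all remaining sizes (proof in Appendix B).

**Lemma 2.** There are $T_0,Y_0\in[0,K]$ such that the following holds with $\Lambda(m)=T_0+K_3(m-m_0)/(4m_0)$.

1. Let $j$ be live. Then $T(u_j)=\Lambda(m_j)$, and every minimising count is a rounding of $p_km_j$. For each item $i$, exactly one of its classes has two minimising counts; we call it the **tied class** of $i$ at $j$. All other gadget classes have one. Any non-minimising count adds at least $1/L$ to the loss. If all counts are minimising and $S$ is the set of items whose tied class is rounded down, then
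$$\sum_{k\text{ gadget}}\delta_k^-=Y_0+K_3\frac{m_j-m_0}{2m_0}+w(S).$$
2. For every $j$ and every integer $m$ with $|m-m_j|\le L$, we have $T(m/L)\ge\Lambda(m_j)+1/L$, unless $m=m_j$ and $j$ is live.

*A level curve.* Let $\kappa=\gamma/(1-\gamma)$ and $\Psi(v)=m_0(1-v/d)^{-\kappa}$ for $v<d$, with $\Psi(d)=\infty$. This function is increasing and strictly convex, and $G=\Psi(E/m)$ is a level curve of $f$.

The subgroup will contain only $p_Am_0$ anchor entities. Beyond size $m_0$ its subsets thus lose representativeness, and we choose the targets so that the gain in impact exactly compensates. For real $m\in\mathcal M=[m_0-L,\ m_0+2JL]$ define
$$\begin{aligned}
Y^\circ(m)&=Y_0+K_3\frac{m-m_0}{2m_0}+t, & v(m)&=\frac{p_A(m-m_0)+Y^\circ(m)}{m},\\
\lambda(m)&=\frac{\Psi'(v(m))}{m}, & \Gamma(m)&=\Psi(v(m))+\lambda(m)\big(\Lambda(m)-Y^\circ(m)\big).
\end{aligned}\tag{3}$$
Further, let $\mu=\Gamma'+\bar\rho\lambda$, where $\bar\rho=\sum_{k\text{ gadget}}p_k\omega_k=o(1)$.

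*Targets.* The intended counts at size $m$ are $p_Am_0$ for the anchor, $x_k(m)=p_km$ for a gadget class, and $x_F(m)=(1-\rho)m-p_Am_0$ for the filler. They sum to $m$. Write $\rho_k$ for the slope of $x_k$, and put $\omega_F=0$. For $k\ne A$ define $h_k$ on $x_k(\mathcal M)$ by
$$h_k'(x_k(m))=\mu(m)-\omega_k\lambda(m),\tag{4}$$
with the additive constant chosen so that the tangent at $x_k(m_0)$ passes through the origin.

Let $g_{k,j}$ be the tangent line of $h_k$ at $x_k(m_j)$, with one modification. If $j$ is live and $k$ is the tied class of item $i$ at $j$, we add to it
$$\varepsilon\,c_i^{(j)}\big(x-\lceil p_km_j\rceil\big),\qquad\varepsilon=n^{-7}.\tag{5}$$
The lower envelope $g_k=\min_jg_{k,j}$ will be the cumulative value of class $k$. It has the following properties (proof in Appendix C).

**Lemma 3.**

1. Uniformly on $\mathcal M$, we have $\Gamma=(1+o(1))m_0$, $\Gamma'=\gamma+o(1)$, $m_0\Gamma''=-\gamma+o(1)$, $\lambda=\kappa+o(1)$, $m_0\lambda'=o(1)$ and $\mu=\gamma+o(1)$.
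2. There is a number $z_A=1+\gamma+o(1)$ such that $\Gamma(m)=z_Ap_Am_0+\sum_{k\ne A}h_k(x_k(m))$ on $\mathcal M$.
3. Each $g_k$ is concave, has slopes $O(1)$, and satisfies $g_k(0)=0$. Moreover, $g_k(x)=g_{k,j}(x)$ whenever $|x-x_k(m_j)|\le L\rho_k/2$.

The subgroup $Q$ contains $p_Am_0$ anchor entities of value $z_A$. From every other class $k$ it contains entities with the values
$$g_k(i)-g_k(i-1),\qquad 1\le i\le\lfloor x_k(m_{J-1}+L)\rfloor .$$
Each class contributes $(1+o(1))p_km_0<p_kn$ entities, and $m_0\le|Q|\le m_{J-1}+L$. One entity outside $Q$ gets the value that makes the population mean zero, and all others get $0$. Appendix D rounds these values to integers.

### D. The lower bound

Let $K^*(n)=2^{(\log\log n)^3}$, which is $n^{o(1)}$. For $a\in(0,1]$, an **$a$-instance** is an input with at most $K^*(n)$ classes, with $|Q|$ within a factor $K^*(n)$ of $n^a$, and with integer targets of absolute value at most $n^{11}$.

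**Theorem 1.** Fix rational numbers $\gamma\in(0,1)$, $a\in(0,1]$ and $\beta\in[a/(1+a),1]$. Suppose that on $a$-instances $\hat f(Q)$ can be computed, even up to relative error $n^{-9}$, in time $(|Q||P|)^{\beta+o(1)}$. Then for every $c$, Max-SAT with $N$ variables and at most $N^c$ clauses can be solved in time $2^{\beta N+o(N)}$.

*Proof.* Let $H\le N^c$ be the number of clauses. It suffices to decide whether the number of violated clauses can be kept within a given budget of at most $H$. Give every clause penalty $1$, and assume that no clause contains a variable twice.

We first shorten the clauses by Schuler's branching [6]. Let $r=\lceil(2/\beta)\log(H+1)\rceil$. While some clause has more than $r$ literals, branch into two cases:

- Replace the clause by its first $r$ literals and raise its penalty to $H+1$.
- Set these $r$ literals to false and simplify, keeping empty clauses as violated ones.

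The budget can be met if and only if it can be met in one of the branches. A path has at most $H$ steps of the first kind, so at most $(H+1)^i\le2^{\beta ir/2}$ leaves are reached with exactly $i$ steps of the second kind. Pad such a leaf to $N'=\max\{N-ir,\lceil N/2\rceil\}$ variables. Since $ir/2+N'\le N+1$, it suffices to solve each leaf in time $2^{\beta N'+o(N)}$.

Apply Lemma 1 to the leaf with $|V_1|=\lfloor aN'/(1+a)\rfloor$ and $b=\lceil\log^{3/2}N\rceil$. Then $\log M=N'/(1+a)+o(N)$, while $\Delta$, $K$, $L$ and the costs are bounded by $2^{O(\log^{5/2}N)}$.

Multiply prime factors of $M$ together until the product first reaches $M^a$, and call it $J$. Then $M^a\le J\le\Delta M^a$. For large $N$ we have $J\ge Z^a2^{|V_1|}\ge2^{|V_1|+1}$ and $J\ge L^2$, and the costs are bounded by $M$. Each of the $2^{o(N)}$ capacities therefore gives a batch to which Proposition 2 applies.

Since $\log\log n\ge\log N-2$, the resulting inputs are $a$-instances for large $N$. They satisfy $|Q||P|=2^{N'+o(N)}$ and are built in time $2^{aN'/(1+a)+o(N)}\le2^{\beta N'+o(N)}$. One call of the assumed algorithm decides each batch in time $2^{\beta N'+o(N)}$. ∎

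Under Hypothesis 1, Theorem 1 and Proposition 1 show that **the optimal exponent of $|Q||P|$ on $a$-instances is exactly $1$**, for every rational $a\in(0,1]$. For $a=1$ this means quadratic time.

Much less is needed to exclude a running time like that of RAWR. An algorithm with time $|Q|^{O(1)}|P|^{o(1)}$ for $K\le K^*(n)$ would, by taking $a$ small, solve Max-SAT with polynomially many clauses in time $O(2^{\epsilon N})$ for every $\epsilon>0$.

### E. Consequences without exponential time hypotheses

**Corollary 1.** Unless P = NP, no algorithm computes $\hat f(Q)$ for unrestricted $K$ in time polynomial in $|Q|$, $K$ and $\log n$, even for integer targets of $O(\log n)$ bits.

*Proof.* Apply Lemma 1 to a 3-CNF formula with budget $0$, $V_1=\emptyset$ and $b=1$. Let $J$ be the first partial product of the prime factors of $M$ that reaches $L^2$. Then $K$, $J$ and $\log M$ are polynomial in the formula size, and so is the time in Proposition 2. ∎

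Some estimators list candidate subsets that suffice for all monotone combinations of the underlying scores [3], [4]. For impact and representativeness, such a list must cover the Pareto frontier. This approach needs nearly quadratic time unconditionally (proof in Appendix E).

**Corollary 2.** For infinitely many $n$ there are a population with $(\log n)^{O(1)}$ classes and real targets, and a subgroup whose subsets attain $n^2/(\log n)^{O(1)}$ distinct Pareto-optimal pairs of impact and representativeness.

## IV. Related Work

Tight optimistic estimators were introduced by Grosskreutz et al. [2]. For numeric targets, linear-time versions on sorted data are known for objectives based on size and central tendency [3], and for certain dispersion-corrected objectives [4]. The estimator studied here is due to Kalofolias et al. [1], and we know of no earlier superlinear lower bound for it. Hardness results such as those of Bach [12] concern the search over descriptions, rather than the evaluation of one estimate.

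Closest in technique is the work of Abboud, Bringmann, Hermelin and Shabtay [5]. They reduce fixed-width SAT to a disjunction of many Subset Sum instances, and apply this to bicriteria paths. We take from them the plan of solving many instances in one call, and Lemma 1 follows the pattern of their encoding. Its consistency test by sums of squares goes back to Behrend [7]; see also [8]. A graph can hold independent instances on separate paths. In a subgroup they must share the class sizes and the concave value sequences, which is the difficulty that Proposition 2 resolves. Using the curvature of a product to enforce a single subset-sum equation is folklore, and the table in Proposition 1 is the classical knapsack recursion.

Subexponential algorithms for fixed-width SAT [9], [10] have removed the hypothesis used in [5], which is why our reduction handles unbounded width. Kundu et al. [11] list the absence of a $(2-\epsilon)^N$ algorithm for unrestricted CNF-SAT among the hypotheses not known to be ruled out. Their version allows any number of clauses, and we do not claim that it implies Hypothesis 1. To our knowledge, the case of polynomially many clauses is open as well.

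## V. Discussion

The time lower bound is conditional, and it is a worst-case statement about one evaluation. The constants in the construction are very large, so it says little about data sets of ordinary size.

It also concerns tightness, since the gap in Proposition 2 is only inverse polynomial. Branch and bound stays correct with a slightly looser estimator, and Theorem 1 does not exclude fast estimators of that kind. Another way out is to change the objective. For a weighted sum of untruncated impact and representativeness, the overlaps of Proposition 1 give every entity an additive score. The best subset of each size is then found greedily.

Some growth of $K$ is necessary. By Proposition 1, a cost of $|P|^{1-o(1)}$ per entity requires $K\ge(1-o(1))\log n$. We leave open the range between this and $K^*(n)$, as well as the exact exponent when $K$ is a power of $n$.

## VI. Conclusion

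With $|P|^{o(1)}$ control classes, the tight optimistic estimator of the controlled impact function can be computed in time $|Q|\,|P|^{1+o(1)}$. Already for $2^{(\log\log|P|)^3}$ classes, a polynomial improvement would give an exponentially faster algorithm for Max-SAT with polynomially many clauses. The reason is that a single subgroup can hold a different hard rounding problem at each of nearly $|Q|$ sizes.

## Appendix

### A. Proof of Lemma 1: from formulas to batches

Cut $V_2$ into $N_0=\lceil|V_2|/b\rceil$ blocks of at most $b$ variables. Read an integer in $[0,2^b)$ as an assignment to a block, ignoring surplus bits. Let $H_g$ be the number of clauses that touch block $g$.

There is a *block item* for every block $g$ and value $\eta\in[0,2^b)$. There is a *clause item* for every clause and every choice of values $\eta_g$ for the blocks that it touches. Thus $s\le2^{rb}Z$. We impose the following linear equations on a set $S$ of items.

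- (a) $|S|=N_0+H$.
- (b) For each $g$, exactly one block item of $g$ lies in $S$.
- (c) For each $g$, exactly $H_g$ clause items in $S$ touch $g$.
- (d) For each $g$, the values $\eta_g$ of these clause items sum to $H_g$ times the sum of the values of the chosen block items of $g$.

*Weights.* Give every equation its own prime. Take it from $(2^{rb+1}Z,2^{rb+2}Z]$ for (a), from $(Z,2Z]$ for (b) and (c), and from $(2^bZ,2^{b+1}Z]$ for (d). There are enough primes, because $(x,2x]$ contains $\Omega(x/\log x)$ of them. Their reciprocals sum to at most $(3N+1)/Z\le1/4$, and their product $M$ satisfies claim 2.

If all equations hold modulo their primes, they hold over the integers. For (a), both sides are smaller than the prime. This gives $|S|\le N+H$, and then the two sides of every other equation differ by less than its prime.

Write each equation as a linear form in the items set equal to a constant. Divide it by its prime, and add all equations. Let $w_i$ be the fractional part of the resulting coefficient of item $i$, and $t_0$ that of the constant. Every item has coefficient $1$ in (a), so $w_i\ne0$. Since the primes are distinct, all congruences hold exactly when $w(S)\equiv t_0\pmod1$. We use the capacities $t_0,\dots,t_0+s-1$. An item occurs in at most $2r+1$ equations, so $D_i\le W^{O(1)}$.

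*Costs.* Each assignment to $V_1$ gives one cost vector.

- A block item $(g,\eta)$ costs $-(H+1)H_g\eta^2$. For the first block we also subtract the budget.
- A clause item costs $(H+1)\sum_g\eta_g^2$. We add the penalty of its clause if its values, together with the assignment to $V_1$, violate the clause.

Claim 3 and the time bound follow.

Suppose $S$ satisfies (a)–(d), and let $\eta_g^*$ be the values of its block items. Expanding the squares and using (c) and (d) gives
$$c(S)=(H+1)\sum_{\text{clause items in }S}\ \sum_{g\text{ touched}}(\eta_g-\eta_g^*)^2+\text{penalties}-\text{budget}.$$
If $c(S)\le0$, all squares vanish, since the budget is at most $H$. Each clause has only one item that agrees with $\eta^*$, and $S$ contains $H$ clause items. So $S$ contains that item for every clause, and $\eta^*$ completes an assignment within the budget. Conversely, the items that agree with such an assignment satisfy (a)–(d) and have total cost at most $0$. ∎

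### B. Proof of Lemma 2: the rounding loss

Call the fractional part $\phi$ of $\alpha_ku$ the *phase* of class $k$. The count $\lfloor\alpha_ku\rfloor$ has loss $(1-\omega_k)\phi$, and the next integer has loss $\omega_k(1-\phi)$. These losses differ by $|\phi-\omega_k|$, and the smaller is at most $1/4$. Every other integer loses at least $\min\{\omega_k,1-\omega_k\}\ge1/L$ more than one of these two.

*Part 1.* Let $j$ be live, so that $u_j$ is odd and invertible modulo $M$. The phases are as follows.

- The classes of item $i$ take every multiple of $1/D_i$ in $[0,1)$ once. One has phase $w_i$ and is tied. The others have $|\phi-w_i|\ge1/L$.
- The sieve classes of $q$ take each phase $1/2+a/q\bmod1$, for $0<a<q$, exactly $3K_1$ times. All have $|\phi-1/2|\ge1/L$.
- A parity class has $\alpha_ku_j=(5u_j+1)/2+j/U$. Its phase is $j/U<1/L$, and it is rounded down.
- A grid class has phase $0$.

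The pairs of phase and pivot of the item and sieve classes thus form a multiset that does not depend on $j$. Let $T_0$ be their total minimal loss, and $Y_0$ the total deficit $\sum\delta_k^-$ of those that are not tied. A parity class has deficit $j/U=(m_j-m_0)/(2m_0)$ and half as much loss. The tied class of $i$ has deficit $w_i$ if rounded down and $0$ otherwise. This proves part 1.

*Part 2.* Put $u=m/L$. There are three cases.

Suppose $u=u_j$ and some prime $q\mid M$ divides $u_j$. All sieve classes of $q$ then have phase $1/2$. Compared with a live index, each of their $3K_1$ sets of $q-1$ classes loses an additional
$$\frac12\sum_{a=1}^{q-1}\frac{\min\{a,q-a\}}q=\frac{q^2-1}{8q}\ge\frac13 .$$
The item classes save at most $K_1/4$, and all other classes behave as in part 1. As $K_1\ge3$, we get $T(u)\ge\Lambda(m_j)+1$.

Suppose $u=u_j\pm1$. Then $u$ is even, and the parity phase $1/2+(2j\pm1)/(2U)$ is within $1/L$ of $1/2$. Since $\Lambda(m_j)\le(K_1+K_2)/4+K_3/(2L)$,
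$$T(u)-\Lambda(m_j)\ge K_3\Big(\frac14-\frac1L\Big)-\frac{K_1+K_2}4\ge1 .$$

Suppose $u$ is not an integer, and let $u'$ be a nearest integer. Then $|u'-u_j|\le1$ and $|u-u'|\ge1/L$. Passing from $u'$ to $u$ adds $5(K_1+K_2+K_3)|u-u'|$ to the loss of the grid classes. Every other term of (2) is $4$-Lipschitz in $u$. Hence $T(u)\ge T(u')+1/L\ge\Lambda(m_j)+1/L$. ∎

### C. Proof of Lemma 3: the cumulative values

*Part 1.* Use the variable $x=m/m_0=1+O(1/L)$. By (3), $v=a_1-a_2/x$ with $a_1,a_2=1-\gamma+o(1)$. Therefore
$$v=o(1),\qquad v_x=1-\gamma+o(1),\qquad v_{xx}=-2(1-\gamma)+o(1).$$
Note that $\kappa(1-\gamma)=\gamma$ and $(\kappa+1)(1-\gamma)=1$. For $\psi=(1-v/d)^{-\kappa}$ we obtain $\psi=1+o(1)$, $\psi_x=\gamma+o(1)$ and
$$\psi_{xx}=\kappa(\kappa+1)(1-\gamma)^2-2\kappa(1-\gamma)+o(1)=-\gamma+o(1).$$
Next, $\lambda=\frac{\kappa}{d\,x}(1-v/d)^{-\kappa-1}=\kappa+o(1)$. Its derivatives satisfy $\lambda_{xx}=O(1)$ and
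$$\frac{\lambda_x}\lambda=-\frac1x+\frac{(\kappa+1)v_x}{d-v}=o(1).$$
This cancellation is the reason for choosing $p_A\approx1-\gamma$.

Finally, $\Lambda-Y^\circ$ is affine in $x$ with value and slope $O(K)$. So $\Gamma-m_0\psi$ and its first two derivatives in $x$ are $O(K)=o(m_0)$. Part 1 follows.

*Part 2.* Since $\sum_{k\neq A}\rho_k=1$, equation (4) shows that $\sum_{k\ne A}h_k(x_k(m))$ has derivative $\mu-\bar\rho\lambda=\Gamma'$. At $m_0$ the sum equals
$$(1-p_A)m_0\mu(m_0)-\bar\rho m_0\lambda(m_0)=(\gamma^2+o(1))m_0.$$
It therefore falls short of $\Gamma$ by a constant $(1-\gamma^2+o(1))m_0$. Dividing this constant by $p_Am_0$ gives $z_A$.

*Part 3.* A minimum of lines is concave, and the slopes are $O(1)$ by (4) and (5). Part 1 gives $h_k''=-(\gamma+o(1))/(\rho_km_0)$. Hence $\theta\le-h_k''\le2\theta$ for $\theta=2\gamma/(3\rho_km_0)$.

Put $r_k=L\rho_k/2$, so that consecutive points of tangency are $4r_k$ apart. Within distance $r_k$ of $x_k(m_j)$, the $j$-th tangent exceeds $h_k$ by at most $\theta r_k^2$. Every other tangent exceeds it by at least $\frac92\theta r_k^2$. Here
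$$\theta r_k^2=\frac{\gamma L^2\rho_k}{6m_0}\ge\frac{\gamma L}{6m_0}\ge\frac1n,$$
whereas the modification (5) has absolute value at most $n^{-5}$ on $[0,n]$. So $g_{k,j}$ is strictly the lowest line in this window.

For $j>0$, the affine function $g_{k,j}-g_{k,0}$ is thus positive at $x_k(m_0)>0$ and negative at the larger point $x_k(m_j)$. It is therefore positive at $0$. As the index $0$ is not live, $g_k(0)=g_{k,0}(0)=0$. ∎

### D. Proof of Proposition 2: correctness of the embedding

Let $I$ be the count vector of a non-empty subset of $Q$, and $m$ its size. By Lemma 3(3), the largest total value with these counts is
$$G(I)=z_AI_A+\sum_{k\ne A}g_k(I_k).$$
Define the **slack** $\sigma(I)=\Psi(E/m)-G(I)$. We show that some $I$ has $\sigma(I)\le0$ if the batch is solvable, and that all $I$ have $\sigma(I)\ge\varepsilon$ otherwise.

With sums over the gadget classes, put
$$Y=(p_Am_0-I_A)+\sum\delta_k^-,\qquad B=\sum\omega_k\delta_k .$$
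Then $Y+B=(p_Am_0-I_A)+\sum\ell_k(\delta_k)$, and the first term is a non-negative integer. Call $I$ **canonical** if $m=m_j$ for a live $j$, if $I_A=p_Am_0$, and if every gadget count minimises its loss.

*Two inequalities.* Fix any $j$, and write $\lambda_j=\lambda(m_j)$ and $\mu_j=\mu(m_j)$. Bound each $g_k$ by $g_{k,j}$. The modifications (5) contribute at most $n^{-4}$ in total. For the anchor, $z_A(I_A-p_Am_0)\le\mu_j(I_A-p_Am_0)$, because $z_A>\mu_j$. With Lemma 3(2) and (4),
$$\begin{aligned}
G(I)&\le\Gamma(m_j)+\mu_j(m-m_j)-\lambda_j\sum\omega_k(I_k-p_km_j)+n^{-4}\\
&=\Gamma(m_j)+\Gamma'(m_j)(m-m_j)-\lambda_jB+n^{-4}.
\end{aligned}\tag{6}$$
Since $\delta_A^-\ge p_Am-I_A$, we have $E\ge p_A(m-m_0)+Y$. For $m\in\mathcal M$, the tangent of $\Psi$ at $v(m)$ then gives
$$\Psi(E/m)\ge\Psi(v(m))+\lambda(m)\big(Y-Y^\circ(m)\big)=\Gamma(m)+\lambda(m)\big(Y-\Lambda(m)\big).\tag{7}$$

*Case 1: $m<m_0-L$.* The tangent of $\Psi$ at $v(m_0)$ gives
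$$\Psi(E/m)\ge\Psi(E/m_0)\ge\Gamma(m_0)+\lambda_0(E-T_0).$$
Also $-B\le E$. Using (6) with $j=0$, we get $\sigma(I)\ge\Gamma'(m_0)L-\lambda_0T_0-n^{-4}\ge1$, since $T_0\le K$ and $L>K^2$.

*Case 2: $m\ge m_0-L$ and $I$ is not canonical.* As $m\le m_{J-1}+L$, there is a $j$ with $|m-m_j|\le L$. By Lemma 2,
$$\xi:=Y+B-\Lambda(m_j)\ge1/L .$$
From $\ell_k(\delta)\ge|\delta|/L$ and $\Lambda(m_j)\le K$ we get $|B|\le L(\xi+K)$. Subtracting (6) from (7) yields
$$\begin{aligned}
\sigma(I)\ge{}&\lambda(m)\xi+\big[\Gamma(m)-\Gamma(m_j)-\Gamma'(m_j)(m-m_j)\big]\\
&+\lambda(m)\big(\Lambda(m_j)-\Lambda(m)\big)+\big(\lambda_j-\lambda(m)\big)B-n^{-4}.
\end{aligned}$$
By Lemma 3(1), the three middle terms are $O(L^2/m_0)$, $O(KL/m_0)$ and $O(L^2(\xi+K)/m_0)$. Since $m_0=L^2J$, all terms after the first sum to $O((\xi+K)/J)$. This is $o(\xi)$, because $K/J\le K/L^2\le(K/L)\xi$. Hence $\sigma(I)\ge\kappa/(2L)\ge\varepsilon$.

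*Case 3: $I$ is canonical.* By Lemma 2(1), $I$ is determined by a live $j$ and a set $S$ of items. Its grid counts equal $x_k(m_j)$. Its other gadget counts are within $1\le\alpha_k/2$ of $x_k(m_j)$, and its filler count is within $K$ of $x_F(m_j)$. All counts thus lie in the windows of Lemma 3(3). In particular $Q$ has enough entities to realise every pair $(j,S)$, and
$$G(I)=\Gamma(m_j)-\lambda_jB-\varepsilon c^{(j)}(S).$$
Since $j\ge1$, the filler has $\delta_F\ge2Lp_A-K>0$ and contributes no deficit. So $E=p_A(m_j-m_0)+Y$.

Put $\zeta=w(S)-t$. Lemma 2(1) gives $Y=Y^\circ(m_j)+\zeta$ and $Y+B=\Lambda(m_j)$. Therefore
$$\frac E{m_j}=v(m_j)+\frac\zeta{m_j},\qquad G(I)=\Psi(v(m_j))+\lambda_j\zeta-\varepsilon c^{(j)}(S).\tag{8}$$

If $\zeta=0$, then $\sigma(I)=\varepsilon c^{(j)}(S)$. This is at most $0$ if $S$ solves the batch with the cost vector $c^{(j)}$, and at least $\varepsilon$ otherwise.

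If $\zeta\ne0$, then $|\zeta|\ge1/M$. Both $v(m_j)$ and $E/m_j$ lie in $[0,d)$, where $\Psi''\ge\kappa m_0$. Taylor's theorem gives
$$\sigma(I)\ge\frac{\kappa m_0\zeta^2}{2m_j^2}-\varepsilon sM\ge\frac\kappa{8n^3}-n^{-5}\ge\varepsilon .$$
This proves the claim about the slack.

*Integer targets.* Replace each value $z$ in $Q$ by an integer in $[n^9z,\ n^9z+2]$, and rebalance the mean with the one entity outside $Q$. The values $z$ in $Q$ are $O(1)$, so all targets have absolute value at most $n^{11}$. Let $\tilde G$ be the new total of a subset $R\subseteq Q$, divided by $n^9$. It exceeds the old total by between $0$ and $2n^{-8}\le\varepsilon/2$. By (1),
$$f(R)=\tau\Big(\frac{\tilde G^+}{\Psi(E/m)}\Big)^{1-\gamma},\qquad\text{where }\tau=\Big(\frac{n^9m_0}\nu\Big)^{1-\gamma}.$$
If the batch is solvable, some $R$ has $f(R)\ge\tau$. Otherwise every $R$ has $\Psi(E/m)\ge\tilde G+\varepsilon/2$ and $\tilde G=O(n)$. Then $f(R)\le(1-\Omega(n^{-8}))\tau\le(1-3n^{-9})\tau$.

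*Running time.* There are at most $KJ$ lines, and we need their coefficients, as well as $\tau$, to $O(\log n)$ bits. Live indices and tied classes are found by modular arithmetic. Apart from rational powers, (3) and (4) require only an antiderivative of
$$\lambda=\frac\kappa d\,x^\kappa\Big(\big(1-\tfrac{a_1}d\big)x+\tfrac{a_2}d\Big)^{-\kappa-1},$$
in the notation of Appendix C. This is a product of two binomial series in $x-1=O(1/L)$, so it suffices to integrate $O(\log n)$ terms. Sorting the lines gives their lower envelopes. The total time is $L^2J(\log M)^{O(1)}$. ∎

### E. Proof of Corollary 2: the Pareto frontier

For large $N$, let $M=J$ be a product of $N$ primes from $(N^2,2N^2]$. Take $q-1$ items of weight $1/q$ for each of these primes, the capacity $t=0$, and the zero cost vector. Use the construction of Sec. III-C without rounding the targets. Then $K$ and $L$ are $(\log n)^{O(1)}$.

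By the Chinese remainder theorem, $\zeta=w(S)$ takes at least $M$ values. The canonical vectors therefore realise at least $M^2/2=n^2/(8L^4)$ pairs $(j,\zeta)$.

By (8), both $E/m$ and $G$ increase strictly with $\zeta$ for fixed $j$. Increasing $j$ raises $v(m_j)$ by $\Omega(L/m_0)$ and $\Psi(v(m_j))$ by $\Omega(L)$, which outweighs any change of $\zeta\in[0,K]$. So distinct pairs $(j,\zeta)$ give distinct scores, and none dominates another.

A subset that dominates another cannot have larger slack. Canonical vectors have slack $O(K^2/m_0)=o(1/L)$ by (8), whereas all others have slack $\Omega(1/L)$ by Cases 1 and 2 of Appendix D. Hence every canonical vector is Pareto-optimal. ∎
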